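# Exponential sensitivity and a sharp logarithmic modulus of continuity for the primal-dual fixed-point algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The primal-dual fixed-point (PDFP) algorithm of Chen, Huang and Zhang minimizes a sum of three convex functions. It converges when $\gamma<2\beta$ and $s=\lambda\|B\|^2<1$. Its two-function predecessor is nonexpansive, and we determine how much of this property survives the third function. For each $s\in(0,1)$, the worst-case Lipschitz constant of $k$ steps, over all problems with $\gamma<2\beta$, lies between $\rho_*^k$ and $3\rho_*^k$. Here $\rho_*>1$ is defined by an explicit polynomial. Every smaller rate occurs on a single strongly convex problem in $\mathbb R^5$ on which PDFP converges linearly. Nevertheless, two runs started $\varepsilon$ apart in the unit ball around a fixed point never separate by more than $C/\sqrt{\log(1/\varepsilon)}$, where $C$ depends only on $s$ and $\gamma/\beta$. This order is attained, even by the limits of the two runs, on linear programs of dimension $O(\log(1/\varepsilon))$.

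## 1 Introduction

This paper studies how the starting point affects a splitting method for the problem

$$\min_{x\in\mathbb R^n}\ f_1(x)+f_2(Bx)+f_3(x).\tag{1.1}$$

The three functions are proper, lower semicontinuous and convex, $\nabla f_1$ is $1/\beta$-Lipschitz, and $B$ is an $m\times n$ matrix. Typical instances are the fused LASSO and image reconstruction with a nonnegativity constraint.

Several methods for (1.1) iterate a nonexpansive operator. This is true of Condat's algorithm [8] and of Yan's PD3O [16] in suitable norms, and of PDFP²O [5], which treats $f_3=0$. For such methods an error in the starting point is never amplified by more than a constant. Nonexpansiveness is also the usual basis for perturbation arguments and for differentiating through the iterations; see [4].

Chen, Huang and Zhang [6] extended PDFP²O and the projection method of [11] to the scheme

$$\text{(PDFP)}\quad\begin{cases}y^{k+1}=\operatorname{prox}_{\gamma f_3}(x^k-\gamma\nabla f_1(x^k)-\lambda B^Tv^k),\\ v^{k+1}=(I-\operatorname{prox}_{\frac\gamma\lambda f_2})(By^{k+1}+v^k),\\ x^{k+1}=\operatorname{prox}_{\gamma f_3}(x^k-\gamma\nabla f_1(x^k)-\lambda B^Tv^{k+1}).\end{cases}\tag{1.2}$$

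Write $T$ for one step, and use their norm $(\lambda\|v\|^2+\|x\|^2)^{1/2}$. They proved convergence for $\gamma<2\beta$ and $\lambda\|B\|^2<1$, with a linear rate when $f_1$ and $f_2^*$ are strongly convex. Both proofs compare an iterate with a fixed point. Later work treats more blocks [7], and larger step sizes or ergodic rates for this family of methods [9, 13]. We have found no analysis of the distance between two arbitrary runs of (1.2).

Our aim is to determine how far the estimates of [6] extend to two arbitrary runs. Fix $\gamma,\lambda>0$ and $s\in(0,1)$, and put $\kappa=\sqrt s$ and $\sigma=1-s$. We call a problem *admissible* if it has a solution, $0\in\operatorname{ri}(\operatorname{dom}f_2-B\operatorname{dom}f_3)$, $\gamma<2\beta$ and $\lambda\|B\|^2=s$. Define

$$P(t,c)=4t\big[(1+t)c^2-\sigma(1+t+t^2)c-\sigma st\big]-(s+tc)(c+ts)^2 .$$

Let $t_*$ be the least $t\in(0,1)$ such that $P(t,c)\ge0$ for some $c>0$, and set

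$$\rho_*=(1-t_*)^{-1/2},\qquad \rho_0=\Big(1+\sqrt{s/(2-s)}\Big)^{1/2}.$$

We will see that $1<\rho_0\le\rho_*$. The first result is

$$\rho_*^k\le\sup_{\text{admissible problems}}\operatorname{Lip}(T^k)\le3\rho_*^k\qquad(k\ge1).\tag{1.3}$$

Thus no choice of $s$, however small, makes PDFP nonexpansive in general.

The second result shows where the exponential growth stops. Fix $L\in(0,2)$, and let $T^\infty$ denote the limit map. For $1\le k\le\infty$, let $\Omega_k(\varepsilon)$ be the supremum of $\|T^ku-T^k\tilde u\|$ over admissible problems of any dimension with $\gamma\le L\beta$, and over points $u,\tilde u$ in the closed unit ball around a fixed point with $\|u-\tilde u\|\le\varepsilon$. Then for $0<\varepsilon\le1/2$,

$$C^{-1}\min\Big\{\rho_0^k\varepsilon,\frac1{\sqrt{\log(1/\varepsilon)}}\Big\}\le\Omega_k(\varepsilon)\le C\min\Big\{\rho_*^k\varepsilon,\frac1{\sqrt{\log(1/\varepsilon)}}\Big\},\tag{1.4}$$

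where $C$ depends only on $s$ and $L$. In particular, the limit map has a modulus of continuity common to all these problems, and its exact order is $(\log(1/\varepsilon))^{-1/2}$.

The closest earlier result is that of Attia and Koren [1], who proved exponential instability for Nesterov's accelerated gradient method. Our examples share their idea of letting a trajectory meet prescribed curvatures at prescribed times. The multiplier argument for $\rho_*$ follows the approach of [12, 14], and our functions are suprema of affine pieces, as in Rockafellar's construction [15].

Section 2 derives $\rho_*$, and Section 3 proves (1.3) and (1.4). Section 4 compares PDFP with related methods. Section 5 shows that exponential growth already occurs for nonnegative least squares with one equality constraint.

## 2 The growth factor of PDFP

### 2.1 Preliminaries and notations

We use the following standard facts [3]. The relation $y=\operatorname{prox}_h(p)$ is equivalent to $p-y\in\partial h(y)$. Differences of inputs and outputs therefore satisfy $\langle\Delta p-\Delta y,\Delta y\rangle\ge0$. The map $I-\operatorname{prox}_h$ is the 1-Lipschitz gradient of a convex function. The map $g=I-\gamma\nabla f_1$ is nonexpansive for $\gamma\le2\beta$. We write $\chi_C$ for the indicator function of $C$ and identify $\mathbb C$ with $\mathbb R^2$.

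Put $K=\sqrt\lambda B$, $w=\sqrt\lambda v$, $F=\gamma f_3$ and $H(w)=\gamma f_2^*(\sqrt\lambda w/\gamma)$. Then $\|K\|=\kappa$, and the norm of $u=(w,x)$ is Euclidean. The step $Tu=(w^+,x^+)$ becomes

$$y=\operatorname{prox}_F(g(x)-K^Tw),\quad w^+=\operatorname{prox}_H(w+Ky),\quad x^+=\operatorname{prox}_F(g(x)-K^Tw^+).\tag{2.1}$$

Every proper lower semicontinuous convex $H$ arises from some $f_2$. We call $y$ the predictor and $x^+$ the corrector.

**Lemma 2.1** ([6, Lemma 3.2 and Theorem 3.1]). *For an admissible problem, every orbit $u^k=T^ku^0$ converges to a fixed point. If $u^*=(w^*,x^*)$ is a fixed point, $d=w^+-w$ and $h=\gamma\nabla f_1(x)-\gamma\nabla f_1(x^*)$, then*

$$\|Tu-u^*\|^2\le\|u-u^*\|^2-\sigma\|d\|^2-\|x^+-y+K^Td\|^2-\|x-y-h\|^2-(2\beta/\gamma-1)\|h\|^2 .$$

Since $x^+-x=(x^+-y+K^Td)-K^Td-(x-y-h)-h$, summation gives

$$\sum_{k\ge1}\|u^k-u^{k-1}\|^2\le C(s,L)\,\|u^0-u^*\|^2\qquad\text{if }\gamma\le L\beta.\tag{2.2}$$

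Next we check that $t_*$ exists. Let $0<t\le1$, $c>0$ and $P(t,c)\ge0$. Then $8tc^2\ge(s+tc)c^2$, so $t\ge s/8$ and $c\le8$. The inequality $(c+ts)^2\ge4cts$ gives $(1+\sigma t)c\ge\sigma+s^2+\sigma t$, so $c\ge3/4$. These pairs $(t,c)$ therefore form a compact set. Since $P(1,2)=s(8-2s-s^2)>0$, the least value $t_*$ lies in $(0,1)$. We fix $c_*\in[3/4,8]$ with $P(t_*,c_*)\ge0$.

### 2.2 Derivation of the growth factor

Suppose first that $K=\kappa I$. Let $p,w,y,w'$ be the differences of $g(x),w,y,w^+$ between two runs. They satisfy

$$\langle p-\kappa w-y,y\rangle\ge0,\qquad\langle w+\kappa y-w',w'\rangle\ge0,\tag{2.3}$$

and the correctors differ by at most $\|p-\kappa w'\|$.

These inequalities have an expanding solution in the plane. Put $b=\sqrt{(2-s)/s}>1$. Choose $\zeta\in\mathbb C$ with $\operatorname{Re}\zeta=(1+b)/2$ and $\operatorname{Re}(\zeta^2)=(1-b^2)/2=1-1/s$. Set

$$z=\frac{\zeta}{\zeta-1},\qquad\hat y=\frac{1-z}s,\qquad\hat a=\zeta+1-\hat y.$$

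We have $|\zeta|^2=b(b+1)$ and $|\zeta-1|^2=b^2$, and $(\zeta+1)/\hat y=s(1-\zeta^2)$ has real part 1. Hence

$$|z|=\rho_0,\qquad\langle\hat a,\hat y\rangle=0,\qquad-1/\kappa+\kappa\hat y=-z/\kappa,\qquad\zeta+z=z\zeta.\tag{2.4}$$

So $(p,w,y,w')=(\zeta,-1/\kappa,\hat y,-z/\kappa)$ satisfies (2.3), with $w'=zw$ and $p-\kappa w'=zp$.

To find the largest possible expansion, let $0<t<1$, $c>0$ and $\mu\ge0$. For real $p,w,y,w'$ define

$$Q=p^2+cw^2-(1-t)\big[(p-\kappa w')^2+cw'^2\big]-2\mu y(p-\kappa w-y),$$

and put $\bar\mu(t,c)=2tc/(c+ts)$. A real quadruple is of *type I* if $w'=0$, and of *type II* if $w'=w+\kappa y$.

**Lemma 2.2.**

*(i) $Q\ge0$ on type I if and only if $\mu\le\bar\mu$.*

*(ii) For $\mu=\bar\mu$, $Q\ge0$ on type II if and only if $P(t,c)\ge0$.*

*(iii) If $Q\ge0$ on both types, then $t\ge t_*$.*

**Proof.** (i) On type I, the minimum of $Q$ over $y$ is $tp^2+cw^2-\frac\mu2(p-\kappa w)^2$. The Cauchy–Schwarz bound $(p-\kappa w)^2\le(1/t+s/c)(tp^2+cw^2)$ is sharp, and $1/t+s/c=2/\bar\mu$.

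(ii) Substitute $w=w'-\kappa y$. The matrix of $Q$ in the variables $(p,y,w')$ is

$$\begin{pmatrix}t&-\mu&(1-t)\kappa\\-\mu&cs+2\mu\sigma&\kappa(\mu-c)\\(1-t)\kappa&\kappa(\mu-c)&tc-(1-t)s\end{pmatrix}.\tag{2.5}$$

Its determinant is

$$-(s+tc)\mu^2+2\mu\big[\sigma t^2c-\sigma s(1-t)+sc\big]-(1-t)cs(s+tc).$$

At $\mu=\bar\mu$ the leading principal minors are

$$t,\qquad\frac{tcs\,(c-(2-s)t)^2}{(c+ts)^2},\qquad\frac{cs(1-t)P(t,c)}{(c+ts)^2}.$$

So $P\ge0$ is necessary. Conversely, $P(t,(2-s)t)=-4t^2(2-s)(1-t)<0$. Thus $P\ge0$ makes the first two minors positive and the third nonnegative, and the matrix is positive semidefinite.

(iii) The real and imaginary parts of the planar solution are of type II. By (2.4), their values of $Q$ add up to $(1-(1-t)\rho_0^2)(|\zeta|^2+c/s)$. Therefore

$$t\ge\hat t:=1-\rho_0^{-2}=1/(1+b).\tag{2.6}$$

Put $\hat c=sb(1+b)$ and $\hat\mu=sb=\hat t\hat c$. Using $sb^2=2-s$, one finds that (2.5) at $(\hat t,\hat c,\hat\mu)$ equals $\hat t\,\nu\nu^T$ with $\nu=(1,-\hat c,b\kappa)^T$. Also $\hat c=2-s+sb>2$, so $\hat\mu>\bar\mu(\hat t,\hat c)$.

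The form $Q$ is affine in $(c,\mu)$ and nondecreasing in $t$. Hence it is nonnegative on type II along the polygonal path from $(t,c,\mu)$ through $(t,\hat c,\hat\mu)$ to $(\hat t,\hat c,\hat\mu)$. The quantity $\mu-\bar\mu$ is nonpositive at the start by (i), and positive at the end. At a point where it vanishes, (ii) gives $P\ge0$. The first coordinate of that point is at most $t$, so $t_*\le t$. ∎

This yields the upper bound in (1.3).

**Theorem 2.1.** *For every admissible problem, $T$ is $\rho_*$-Lipschitz in the norm $(\|x\|^2+c_*\|w\|^2)^{1/2}$. Consequently $\operatorname{Lip}(T^k)\le3\rho_*^k$ in the original norm.*

**Proof.** We first reduce to (2.3). Put $U=K/\kappa$, and define isometries into $\mathbb R^{m+n}$ by $I_1x=(Ux,(I-U^TU)^{1/2}x)$ and $I_2w=(w,0)$. Then $\kappa I_2^TI_1=K$. For two runs set

$$p=I_1\Delta g,\qquad y=I_1\Delta y,\qquad w=I_2\Delta w,\qquad w'=I_2\Delta w^+.$$

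These vectors satisfy (2.3). Moreover $\|p\|\le\|\Delta x\|$ and $\|\Delta x^+\|\le\|I_1^T(p-\kappa w')\|\le\|p-\kappa w'\|$. It suffices to deduce from (2.3) that

$$(1-t_*)\big(\|p-\kappa w'\|^2+c_*\|w'\|^2\big)\le\|p\|^2+c_*\|w\|^2.\tag{2.7}$$

The second inequality in (2.3) confines $w'$ to a ball, and the left side of (2.7) is convex in $w'$. So we may assume that $w'$ lies on the boundary, which means $w'\perp w+\kappa y-w'$. Choose an orthonormal basis, containing $w'/\|w'\|$ if $w'\ne0$. Every coordinate quadruple is then of type I or II.

By Lemma 2.2, each has $Q\ge0$ for the parameters $(t_*,c_*,\bar\mu(t_*,c_*))$. Adding over the coordinates and using the first inequality in (2.3) gives (2.7). The last assertion follows from $3/4\le c_*\le8$. ∎

**Remark 2.1.** Applying (2.6) at $t_*$ shows that $\rho_0\le\rho_*$. Since $P(t,2)=8t^2-8t^3-4s+O(st)$, both factors equal $1+\sqrt{s/8}+O(s)$ as $s\to0$. At the endpoint $s=1$ the formulas give $\rho_0=\sqrt2$ and $\rho_*\approx1.477$.

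## 3 Stability analysis

### 3.1 The exact exponential rate

**Lemma 3.1.** *Let $1<\rho<\rho_*$. There are $\alpha\in(1/2,1)$ and $p,w,y,w'\in\mathbb R^4$ such that*

$$\langle p-\kappa w-y,y\rangle\ge0,\qquad\langle w+\kappa y-w'/\alpha,\,w'/\alpha\rangle\ge0,$$

$$\|w'\|=\rho\|w\|>0,\qquad\alpha\|p-\kappa w'\|\ge\rho\|p\|.$$

**Proof.** Put $t=1-\rho^{-2}<t_*$. Let $\mathcal C\subset\mathbb R^3$ be the convex cone generated by the vectors

$$\big((1-t)(p-\kappa w')^2-p^2,\ \ (1-t)w'^2-w^2,\ \ y(p-\kappa w-y)\big),$$

taken over all real quadruples of types I and II.

Suppose that $\mathcal C$ misses the open positive octant. Then some nonzero $(c_1,c_2,c_3)\ge0$ has nonpositive inner product with all of $\mathcal C$. The quadruples $(2,0,1,0)$ and $(1,0,1,\kappa)$ show that $c_1=0$ would force $c_3=c_2=0$. So we may take $c_1=1$. The quadruple $(0,1,0,1)$ then gives $c_2>0$. Thus $Q\ge0$ on both types with $c=c_2$ and $\mu=c_3/2$, contrary to Lemma 2.2(iii).

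By Carathéodory's theorem, some sum of three generators has all entries positive. Use the three quadruples as coordinates. This gives vectors in $\mathbb R^3$ satisfying (2.3), $\|p-\kappa w'\|>\rho\|p\|$ and $\|w'\|>\rho\|w\|$.

Replace $w'$ by $\alpha w'$, with $\alpha<1$ so close to 1 that the new vector satisfies $\alpha\|p-\kappa w'\|>\rho\|p\|$ and $\|w'\|>\rho\|w\|$. Finally add a fourth coordinate in which only $w$ is nonzero, chosen so that $\|w'\|=\rho\|w\|$. ∎

The next lemma lets one scalar coordinate select the Jacobian of a proximity operator.

**Lemma 3.2.** *Let $0<\theta<1$, let $p_j\to0$ be distinct nonzero reals, and let $S_j$ be symmetric $d\times d$ matrices with $0\preceq S_j\preceq I$. There is a finite convex function $h$ on $\mathbb R\times\mathbb R^d$ such that $\operatorname{prox}_h(0)=0$ and, for every $j$,*

$$\operatorname{prox}_h(p,q)=(p-(1-\theta)p_j,\ S_jq)\quad\text{for }(p,q)\text{ near }(p_j,0).$$

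**Proof.** Put

$$\ell_j(\xi)=(1-\theta)\big(p_j\xi-\tfrac12\theta p_j^2\big),\qquad\varphi_j(\eta)=\max_{\|q\|\le1}\big\langle(I-S_j)q,\ \eta-\tfrac12S_jq\big\rangle,$$

and $h(\xi,\eta)=\sup_j\{\ell_j(\xi)+\varphi_j(\eta)\}$. Each $\varphi_j$ is 1-Lipschitz and nonnegative, and vanishes at 0. If $\eta=S_jq_0$ with $\|q_0\|\le1$, the maximum is attained at $q_0$, because $(I-S_j)S_j\succeq0$. So $(I-S_j)q_0\in\partial\varphi_j(S_jq_0)$.

We have $\ell_j(\theta p_j)-\ell_i(\theta p_j)=\frac12\theta(1-\theta)(p_i-p_j)^2$. For fixed $j$ this is bounded away from zero over $i\ne j$. The pieces are uniformly Lipschitz, so $h=\ell_j+\varphi_j$ near $(\theta p_j,0)$. The formula now follows from the subgradient characterization of $\operatorname{prox}_h$. Finally, $p_j\to0$ gives $h\ge0=h(0)$. ∎

**Theorem 3.1.** *Let $1<\rho<\rho_*$. There is an admissible problem with $m=n=5$, with $B$ a multiple of $I$, and with $f_1$ and $f_2^*$ strongly convex, which has the following property. For some point $u^0$, every $T^k$ is affine near $u^0$, and*

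$$T^ku^0=10^{-k}u^0,\qquad\|DT^k(u^0)\|\ge\rho^k\qquad(k\ge1).$$

*In particular, (1.3) holds.*

**Proof.** If $\langle q-r,r\rangle\ge0$, some symmetric $S$ with $0\preceq S\preceq I$ maps $q$ to $r$. Indeed, take $S=rr^T/\langle q,r\rangle$, or $S=0$ if $r=0$.

Take the vectors of Lemma 3.1 and put $x'=p-\kappa w'$. Choose an orthogonal matrix $O$ with $w'=\rho Ow$. For each $k\ge0$ the preceding observation gives such matrices $S_k^1,S_k^2,S_k^3$ with

$$\alpha(2S_k^1-I)O^{k-1}x'=\rho O^kp,\qquad\alpha S_k^2O^k(w+\kappa y)=O^kw',\qquad S_k^3O^k(p-\kappa w)=O^ky.\tag{3.1}$$

For $S_k^1$ the relevant inner product is $\frac14(\|x'\|^2-\rho^2\|p\|^2/\alpha^2)\ge0$.

Apply Lemma 3.2 three times, with the following data.

| Function | $\theta$ | Points | Matrices |
|---|---|---|---|
| $h_1$ | $\frac12+\frac1{8\alpha}$ | $2\kappa\,10^{-k}$ | $S_k^1$ |
| $h_2$ | $\frac1{10\alpha(1-s/4)}$ | $(1-s/4)\,10^{-k}$ | $S_k^2$ |
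| $F$ | $\frac12$ | $-\frac\kappa2\,10^{-k}$ and $\frac{2\kappa}5\,10^{-k}$ | $S_k^3$ and $I$, respectively |

Set

$$K=\kappa I,\qquad g=\alpha(2\operatorname{prox}_{h_1}-I),\qquad H(w)=\alpha h_2(w/\alpha)+\tfrac12(1/\alpha-1)\|w\|^2 .$$

Then $H$ is strongly convex and $\operatorname{prox}_H=\alpha\operatorname{prox}_{h_2}$. The map $I-g=(1-\alpha)I+2\alpha(I-\operatorname{prox}_{h_1})$ is the gradient of a strongly convex function $\gamma f_1$, with Lipschitz constant at most $1+\alpha<2$. All three $f_i$ are finite, so the problem is admissible. The origin is a fixed point.

Start from $w^0=(1,0)$ and $x^0=(2\kappa,0)$. Suppose $u^k=10^{-k}u^0$. In units of $10^{-k}$, the first coordinates in (2.1) evolve as follows.

1. The map $g$ sends $2\kappa$ to $\kappa/2$.
2. The predictor sends $-\kappa/2$ to $-\kappa/4$.
3. The dual step sends $1-s/4$ to $1/10$.
4. The corrector sends $2\kappa/5$ to $\kappa/5$.

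The other coordinates remain zero, so $u^{k+1}=10^{-k-1}u^0$. Every input is one of the prescribed points, so $T$ is affine near $u^k$.

Let $\delta_k$ have zero first coordinates, with remaining dual part $\rho^kO^kw$ and remaining primal part $\rho^{k-1}O^{k-1}x'$. By (3.1), $DT(u^k)\delta_k=\delta_{k+1}$. Also $\|\delta_k\|=\rho^k\|\delta_0\|>0$. This proves the derivative bound. Letting $\rho\uparrow\rho_*$ and using Theorem 2.1 gives (1.3). ∎

**Remark 3.1.** In this example $g$ is a contraction and $f_2^*$ is strongly convex. By [6, Theorem 3.2], every orbit converges linearly. Yet $\operatorname{Lip}(T^k)$ is unbounded. So $T$ is not nonexpansive in any norm, or in any metric bi-Lipschitz equivalent to a norm.

### 3.2 A modulus of continuity for all iterates

For one step (2.1), write

$$e=y-x^+,\qquad d=w^+-w,\qquad r=x^+-g(x),\qquad q(u)=\langle K^Td,e\rangle.$$

The optimality conditions are

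$$a:=-K^Tw-r-e\in\partial F(y),\qquad a^+:=-K^Tw^+-r\in\partial F(x^+),\qquad Ky-d\in\partial H(w^+).$$

Since $\langle a-a^+,e\rangle=q(u)-\|e\|^2\ge0$, we have $\|e\|\le\kappa\|d\|$ and $0\le q(u)\le s\|d\|^2$. The quantity $q$ controls the failure of nonexpansiveness.

**Lemma 3.3.** *Let $\Delta$ denote differences between the steps from $u$ and from $\tilde u$. Then*

$$\|Tu-T\tilde u\|^2-\|u-\tilde u\|^2+2\langle\Delta a^+,\Delta x^+\rangle+\|\Delta r\|^2+\|\Delta d\|^2\le2\langle K^T\Delta w^+,\Delta e\rangle,\tag{3.2}$$

$$\|Tu-T\tilde u\|^2\le\|u-\tilde u\|^2+2q(u)+2q(\tilde u).\tag{3.3}$$

**Proof.** The definition of $a^+$ and the monotonicity of $\partial H$ give, respectively,

$$\|\Delta x^+\|^2-\|\Delta g\|^2+\|\Delta r\|^2+2\langle\Delta a^+,\Delta x^+\rangle=-2\langle K^T\Delta w^+,\Delta x^+\rangle,$$

$$\|\Delta w^+\|^2-\|\Delta w\|^2+\|\Delta d\|^2\le2\langle K^T\Delta w^+,\Delta y\rangle.$$

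Adding these and using $\|\Delta g\|\le\|\Delta x\|$ proves (3.2).

The subgradient inequalities at $x^+$ and at $y$ give

$$F(\tilde y)\ge F(x^+)+\langle a^+,\tilde y-x^+\rangle\ge F(y)+\langle a^+,\tilde y-y\rangle-q(u)+\|e\|^2 .$$

Add the same inequality with the two runs exchanged. Since $\Delta y=\Delta x^+ +\Delta e$, we get

$$-\langle\Delta a^+,\Delta x^+\rangle\le-\langle K^T\Delta w^+ +\Delta r,\Delta e\rangle+q(u)+q(\tilde u)-\|e\|^2-\|\tilde e\|^2 .$$

Insert this into (3.2). The terms containing $\Delta w^+$ cancel. Then (3.3) follows from

$$-\|\Delta r\|^2-2\langle\Delta r,\Delta e\rangle\le\|\Delta e\|^2\le2\|e\|^2+2\|\tilde e\|^2 .$$

∎

The key fact is that four consecutive steps control the sum of $q$ over the whole future.

**Lemma 3.4.** *Let $u^k$ be an orbit of an admissible problem, and put $D(u^0)=\max_{1\le k\le4}\|u^k-u^{k-1}\|$. Then*

$$\sum_{k\ge0}q(u^k)\le\frac{51}\sigma D(u^0)^2 .$$

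**Proof.** Write $D=D(u^0)$. Attach the subscript $k$ to the quantities of the step $u^{k-1}\to u^k$. For $j\in\{1,2\}$ and $k>j$ put

$$m_k^{(j)}=\langle a_k^+-a_{k-j}^+,\ x^k-x^{k-j}\rangle\ge0.$$

Adding the subgradient inequalities around the cycle $x^{k-j}\to y^k\to x^k\to x^{k-j}$ gives

$$\langle a_{k-j}^+-a_k,e_k\rangle\le m_k^{(j)}.\tag{3.4}$$

Apply (3.2) to $u^{k-1}$ and $u^{k-1-j}$, add over $j<k\le N$, and sum the right side by parts. The terms at the initial end are

$$\|u^j-u^0\|^2-2\sum_{k=1}^j\langle K^T(w^{k+j}-w^k),e_k\rangle\le3j^2D^2 .$$

Those at the other end tend to zero as $N\to\infty$, because the orbit converges. Thus

$$\begin{aligned}&\sum_{k=j+1}^N\big(2m_k^{(j)}+\|r_k-r_{k-j}\|^2+\|d_k-d_{k-j}\|^2\big)\\&\qquad\le3j^2D^2-2\sum_{k=j+1}^{N-j}\langle K^T(w^{k+j}-2w^k+w^{k-j}),e_k\rangle+o(1).\end{aligned}\tag{3.5}$$

Take $j=1$ first. Let $E,Z,W$ be the $\ell^2$ norms over $2\le k\le N$ of $e_k$, $r_k-r_{k-1}$ and $d_k-d_{k-1}$, respectively. We have $a_{k-1}^+-a_k=r_k-r_{k-1}+e_k$, so (3.4) gives $\sum m_k^{(1)}\ge E^2-ZE$. Hence (3.5) implies

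$$(Z-E)^2+(W-\kappa E)^2+\sigma E^2\le3D^2+o(1).$$

Put $\Lambda^2=3D^2/\sigma$ and let $N\to\infty$. The norms over all $k\ge2$ satisfy $E\le\Lambda$ and $Z,W\le2\Lambda$.

Now take $j=2$. The identity

$$w^{k+2}-2w^k+w^{k-2}=(d_{k+2}-d_{k+1})+2(d_{k+1}-d_k)+(d_k-d_{k-1})$$

and (3.5) give $\sum_{k\ge3}m_k^{(2)}\le6D^2+4WE\le10\Lambda^2$.

Finally, for $k\ge3$,

$$a_k-a_k^+=(a_{k-2}^+-a_k)+K^T(d_k-d_{k-1})-(r_k-r_{k-2})-2e_k .$$

Take the inner product with $e_k$ and use (3.4). This gives

$$q(u^{k-1})\le m_k^{(2)}+\big(\|d_k-d_{k-1}\|+\|r_k-r_{k-2}\|\big)\|e_k\|.$$

The sum over $k\ge3$ is at most $10\Lambda^2+(W+2Z)E\le16\Lambda^2$. The two remaining terms satisfy $q(u^0)+q(u^1)\le2D^2\le\Lambda^2$. The total is at most $17\Lambda^2$. ∎

**Theorem 3.2.** *For $0<\varepsilon\le1/2$ and $1\le k\le\infty$, the upper bound in (1.4) holds with a constant depending only on $s$ and $L$.*

**Proof.** Theorem 2.1 gives $\Omega_k(\varepsilon)\le3\rho_*^k\varepsilon$. For the other bound, put $N=\lceil\log(1/\varepsilon)/(2\log\rho_*)\rceil$. By (2.2), the two orbits satisfy

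$$\sum_{j=0}^{N-1}\big(D(u^j)^2+D(\tilde u^j)^2\big)\le8C(s,L).$$

Choose $j<N$ whose term is at most $8C(s,L)/N$. For $k\le j$, Theorem 2.1 gives $\|u^k-\tilde u^k\|^2\le9\varepsilon$. For $k>j$, Lemmas 3.3 and 3.4 give

$$\|u^k-\tilde u^k\|^2\le9\varepsilon+\frac{102}\sigma\cdot\frac{8C(s,L)}N\le\frac C{\log(1/\varepsilon)}.$$

The case $k=\infty$ follows by passing to the limit. ∎

### 3.3 Sharpness of the modulus for linear programs

In Theorem 3.1, the neighborhoods on which growth is guaranteed shrink rapidly. To reach a separation of order $N^{-1/2}$ at time $N$, we need an auxiliary orbit that starts at bounded distance from the origin and is still entering new territory at speed $N^{-1/2}$ at that time. It will serve as a clock. Throughout this subsection $g=I$ and $H=0$, and constants depend only on $s$.

For $F=0$ and the scalar $K=\sin\omega$ with $|\omega|<\pi/2$, direct substitution shows that (2.1) has the orbit

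$$x^k=\cos^k\!\omega\,\cos(k\omega+\phi),\qquad w^k=\cos^{k-1}\!\omega\,\sin(k\omega+\phi).\tag{3.6}$$

Its predictors are $y^k=\cos^{k-2}\!\omega\,\cos(k\omega+\phi)=2x^{k-1}-x^{k-2}$, where the formula for $x^k$ is also used at $k=-1$. Accordingly, a *signal* is a finite sum

$$\tau_k=\sum_ih_i\cos^k\!\omega_i\,\cos(k\omega_i+\phi_i)\quad(k\ge-1),\qquad h_i\ge0,\quad|\omega_i|\le\arcsin\kappa .$$

Its *weight* is $\sum_ih_i$. Its *readings* are $R_0=\{0\}$ and $R_k=\{\tau_k,\ 2\tau_{k-1}-\tau_{k-2}\}$ for $k\ge1$. Its *gaps* are $G_k=\min R_k-\max R_{k-1}$. The gaps of a sum are at least the sums of the gaps.

**Lemma 3.5.** *There is $c_0>0$ such that for every $N\ge1$, some signal with $O(N)$ terms and weight at most 1 satisfies*

$$G_k\ge c_0N^{-1/2}\rho_0^{k-N}\qquad(1\le k\le N).$$

**Proof.** First take $\tau_k=\cos^k\!\omega\,\sin k\omega$ with $\omega=\kappa/(4N)$. For $1\le k\le N$ its gaps are

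$$\cos^{k-3}\!\omega\,\sin\omega\,(\cos k\omega-\cos\omega\sin\omega\sin k\omega)\ge c'/N,\tag{3.7}$$

with a constant $c'>0$. This settles any bounded range of $N$.

For large $N$ we add a binomial profile, of the kind familiar from the study of averaged operators [2]. Put $J=N+\lceil2\sqrt N\rceil$ and $p_k=\sqrt J\,2^{-J-k}\binom{J+k}J$, so that $p_{-1}=0$. Then

$$p_k-p_{k-1}=p_k\frac{J-k}{J+k}\quad(k\ge0),$$

$$p_k-2p_{k-1}+p_{k-2}=p_k\frac{(J-k)^2-(J+k)}{(J+k)(J+k-1)}\quad(k\ge1).$$

Both are nonnegative for $k\le N$, since $(J-k)^2\ge4N\ge J+k$. So the $k$-th gap of the sequence $(p_k)$ is at least $p_{k-1}-p_{k-2}\ge0$. For $N-\sqrt N\le k\le N$, the de Moivre–Laplace theorem bounds $p_{k-1}$ below by a positive constant. In that range the gap is at least $c''N^{-1/2}$, with a constant $c''>0$.

Put $\omega_l=\pi l/(2J+1)$. Extracting the coefficient of $X^J$ in $((1+X)/2)^{J+k}$ with roots of unity gives

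$$p_k=\sum_{l=-J}^J\frac{\sqrt J\cos^J\!\omega_l}{2J+1}\,\cos^k\!\omega_l\,\cos(k\omega_l-J\omega_l)\qquad(-1\le k\le N).$$

The coefficients have a bounded sum, because $\cos\omega\le e^{-\omega^2/2}$ for $|\omega|\le\pi/2$. Delete the terms with $|\omega_l|>\arcsin\kappa$. This changes each $p_k$ by at most $\sqrt J\,\sigma^{(J-1)/2}=o(1/N)$.

Now add the signal in (3.7). For large $N$ the sum has gaps at least $c'/(2N)$ for all $1\le k\le N$, and at least $c''N^{-1/2}$ for $k\ge N-\sqrt N$. Since $\rho_0^{-\sqrt N}=o(N^{-1/2})$, dividing by the bounded weight finishes the proof. ∎

**Lemma 3.6.** *There are $c_1,c_2>0$ with the following property. For each $N\ge1$ there is an admissible problem of dimension $O(N)$ in which $f_1=0$, $f_2=\chi_{\{0\}}$, $B$ is diagonal, and $f_3$ is a maximum of finitely many affine functions. The origin is a fixed point, and there are points $u_\theta$, $0\le\theta\le1$, in the unit ball such that*

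$$\|T^ku_\theta-T^ku_0\|=\theta c_1N^{-1/2}\rho_0^{k-N}\qquad(0\le k\le N).$$

*For every $k>N$, the primal parts of $T^ku_1$ and $T^ku_0$ differ by at least $c_2N^{-1/2}$.*

**Proof.** Write $\rho=\rho_0$. We begin on $\mathcal E=\mathbb R\times\mathbb C\times\mathbb R$, with points $\eta=(\eta_1,\eta_2,\eta_3)$ and $K=\operatorname{diag}(\kappa,\kappa,0)$. The first coordinate distinguishes the predictor from the corrector. The second carries the perturbation, and the third records it.

*Step 1: an expanding step.* For $M>0$ put

$$w_1=M\kappa,\qquad y_1=M(\rho-1),\qquad\Gamma=\tfrac12Ms(\rho-1),\qquad x_1=(y_1-\Gamma)/\rho,$$

$$a_1=x_1-\kappa w_1-y_1,\qquad a_1'=x_1-\kappa\rho w_1-\rho x_1 .$$

Then $w_1+\kappa y_1=\rho w_1$ and $a_1-a_1'=\Gamma$. Fix $M$ so that $\Gamma^2/2\ge|\langle\hat a,z\zeta\rangle|$. With $\bar\eta=y_1-\Gamma/2$, define

$$\psi(\eta)=\max\big\{a_1(\eta_1-\bar\eta)+|\langle\hat a,\eta_2\rangle|,\ \ a_1'(\eta_1-\bar\eta)\big\}.$$

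Let $0\le\theta\le1$. The first piece is active at $(y_1,\theta\hat y,0)$, and the second is active at $(\rho x_1,\theta z\zeta,0)$. Since $\langle\hat a,\hat y\rangle=0$, it follows that

$$(a_1,\theta\hat a,0)\in\partial\psi(y_1,\theta\hat y,0),\qquad(a_1',0,0)\in\partial\psi(\rho x_1,\theta z\zeta,0).$$

Let $U_\theta$ be the state with $w=(w_1,-\theta/\kappa,0)$ and $x=(x_1,\theta\zeta,0)$. Let $O$ be the rotation that multiplies second coordinates by $z/\rho$. By (2.4), one step with $F=\psi$ sends $U_\theta$ to $\rho OU_\theta$.

*Step 2: a recording step.* Write $\zeta+1=\Pi\hat\nu$ with $|\hat\nu|=1$ and $\Pi>1$. Define

$$\hat\psi(\eta)=\tfrac\sigma4\max\big\{0,\ \langle\hat\nu,\eta_2\rangle+\eta_3-\tfrac\sigma4\big\}.$$

Take one step from $U_1$ with $F=\hat\psi$. The predictor has $\eta_2=(\Pi-\sigma/4)\hat\nu$, the corrector has $\eta_2=\sigma(\Pi-\sigma/4)\hat\nu$, and both have $\eta_3=-\sigma/4$. Indeed, the nonconstant piece of $\hat\psi$ is positive at both points, so the optimality conditions hold.

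*Step 3: a time-dependent problem.* Put $A_k=\delta N^{-1/2}\rho^{k-N-1}$, where $\delta\in(0,1]$ will be chosen below. Let $\psi_0=0$ and

$$\psi_k(\eta)=A_k^2\,\psi(A_k^{-1}O^{1-k}\eta)\qquad(1\le k\le N).$$

Define $\psi_{N+1}$ in the same way from $\hat\psi$. Start at $A_1U_\theta$ and use $F=\psi_k$ in step $k$. After $k\le N$ steps the state is $A_{k+1}O^kU_\theta$. For $\theta=1$, step $N+1$ produces $\eta_3=-\sigma A_{N+1}/4$.

By scaling, there is a constant $C_0\ge1$ such that $\psi_k$ is $C_0A_k$-Lipschitz, $|\psi_k(0)|\le C_0A_k^2$, and the predictor and corrector of step $k$ have norm at most $C_0A_k$. At either of these two points,

$$|\psi_j(\eta)|\le2C_0^2A_{\max(j,k)}^2\qquad(0\le j\le N+1).\tag{3.8}$$

This also holds for $k=0$ if we regard the origin as the point of step 0.

*Step 4: the clock.* Take the signal of Lemma 3.5 with horizon $N+1$. For each of its terms introduce a coordinate $\xi_i$, on which $K$ acts as $\sin\omega_i$. Start it at $\sqrt{h_i}$ times the initial state of (3.6). This clock state has norm at most $\sigma^{-1/2}$. Put $\nu=(\sqrt{h_i})_i$, so that $\|\nu\|\le1$. When $F=0$, the values of $\langle\nu,\xi\rangle$ at the predictor and corrector of step $k$ form the set $R_k$.

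Let $\vartheta_k$ be the midpoint of $\max R_{k-1}$ and $\min R_k$. Define

$$\ell_k(\xi)=4C_0^2\sum_{j=1}^kA_j\big(\langle\nu,\xi\rangle-\vartheta_j\big)\qquad(0\le k\le N+1).$$

Run the clock with $F=\ell_k$ in step $k$. Compared with $F=0$, this adds a fixed vector of norm $O(\|\nabla\ell_k\|)=O(A_k)$ to the predictor and to the new state. The step with $F=0$ is linear, and it is nonexpansive by Lemma 2.1. Since the $A_k$ grow geometrically, the readings in step $k$ move by at most $C_1A_k$, with $C_1$ independent of $N$ and $\delta$.

By Lemma 3.5 we can fix $\delta$, independently of $N$, so that $G_k\ge2(C_1+1)A_k$ for $1\le k\le N+1$. Then at the clock points of step $k$, including the origin for $k=0$,

$$\langle\nu,\xi\rangle-\vartheta_j\ge A_j\quad(1\le j\le k),\qquad\langle\nu,\xi\rangle-\vartheta_j\le-A_j\quad(j>k).\tag{3.9}$$

*Step 5: a single function.* On the product space put

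$$F(\xi,\eta)=\max_{0\le k\le N+1}\{\ell_k(\xi)+\psi_k(\eta)\}.$$

At the points of step $k$, (3.9) gives $\ell_k-\ell_j\ge4C_0^2A_{\max(j,k)}^2$ for $j\ne k$. By (3.8), piece $k$ is active there, so its subgradients are subgradients of $F$. Hence the time-dependent runs above are the first $N+1$ steps of PDFP for this one function.

At the origin the zero piece is active. So $F\ge0=F(0)$, and the origin is a fixed point. The problem is admissible, since $\operatorname{dom}f_2-B\operatorname{dom}f_3$ is a subspace.

The clock does not depend on $\theta$ during these steps. For $k\le N$ the separation from the run with $\theta=0$ is therefore $\theta A_{k+1}\|U_1-U_0\|$, which has the stated form.

It remains to consider later steps. We have $F(\xi,\eta)\ge F(\xi,\eta_1,0,0)$ everywhere, so $\operatorname{prox}_F$ preserves the subspace $\eta_2=\eta_3=0$. The run with $\theta=0$ stays in this subspace forever. Moreover, $F$ is nondecreasing in $\eta_3$, and $K$ vanishes on that coordinate. So the $\eta_3$ coordinate of $x^k$ never increases along any run. For $\theta=1$ it is at most $-\sigma\delta N^{-1/2}/4$ for all $k>N$.

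Finally, all starting points have norm at most a constant $R$. Replacing $F$ by $R^{-2}F(R\,\cdot)$ divides the orbits by $R$ and puts the starting points in the unit ball. ∎

**Theorem 3.3.** *For $0<\varepsilon\le1/2$ and $1\le k\le\infty$, the lower bound in (1.4) holds with a constant depending only on $s$. It is realized by linear programs $\min\{f_3(x):Bx=0\}$, with $f_3$ polyhedral, of dimension $O(\log(1/\varepsilon))$. For $k=\infty$ it holds already for the distance between the two primal limits.*

**Proof.** Put $\varepsilon_N=c_1N^{-1/2}\rho_0^{-N}$. Let $N\ge1$ be the least integer with $\varepsilon_N\le\varepsilon$, so that $N=O(\log(1/\varepsilon))$.

If $k\ge N$, use Lemma 3.6 with this $N$ and $\theta=1$. The separation is at least $\min(c_1,c_2)N^{-1/2}$, and the primal bound passes to the limit. If $k<N$, use the lemma with horizon $k$ and $\theta=\varepsilon/\varepsilon_k<1$. The separation is then exactly $\rho_0^k\varepsilon$. ∎

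**Remark 3.2.** These runs stay in the unit ball. They are therefore unchanged if $f_2$ is replaced by $\mu\|\cdot\|_1$ with $\mu\ge\sqrt\lambda/\gamma$.

**Remark 3.3.** If the clock uses only the signal in (3.7), the proof of Lemma 3.6 works in $\mathbb R^5$ with $N^{-1}$ in place of $N^{-1/2}$. The primal limits then differ by at least a constant times $1/\log(1/\varepsilon)$. So even in dimension five, no Hölder estimate for the limit map holds uniformly over problems.

## 4 Connections to other algorithms

Table 1 compares PDFP with the methods mentioned in Section 1. The first three rows follow from nonexpansiveness in a suitable norm. Each of those methods is measured in its own state variables, under the strict form of its original step size condition, with constants depending only on the step sizes and $\|B\|$. For PDFP, the suprema are taken as in (1.3) and (1.4).

**Table 1.** Worst-case dependence on the starting point.

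| Method | Evaluations of $\operatorname{prox}_{\gamma f_3}$ per step | Lipschitz constant of $k$ steps | Largest separation from initial distance $\varepsilon$ |
|---|---|---|---|
| PDFP²O [5] ($f_3=0$) | 0 | at most 1 | at most $\varepsilon$ |
| Condat [8] | 1 | $O(1)$ | $O(\varepsilon)$ |
| PD3O [16] | 1 | $O(1)$ | $O(\varepsilon)$ |
| PDFP [6] | 2 | $\Theta(\rho_*^k)$ | $\Theta\big((\log(1/\varepsilon))^{-1/2}\big)$ |

PD3O converges under the same conditions $\gamma<2\beta$ and $s<1$ as PDFP, and both reduce to PDFP²O when $f_3=0$. The table separates them. In all our examples the cause is that the two evaluations of $\operatorname{prox}_{\gamma f_3}$ have different Jacobians, although their inputs are close.

The extragradient method also evaluates one operator twice per step. Gorbunov, Loizou and Gidel [10] found a related gap for it: its update operator is cocoercive relative to a solution, but need not be cocoercive.

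Theorem 3.1 also bears on differentiation through the iterations. Bolte, Pauwels and Vaiter [4] obtain convergence of derivatives under a contraction hypothesis, and show that it can fail for the heavy ball method. For PDFP, the hypotheses of [6, Theorem 3.2] allow the derivative with respect to the starting point to grow exponentially, although the limit does not depend on that point.

## 5 An example with a nonnegativity constraint

The functions $f_3$ in Section 3 were built to give sharp bounds. Exponential growth also occurs when $\operatorname{prox}_{\gamma f_3}$ is the projection onto the nonnegative orthant.

**Theorem 5.1.** *Let $\ell=\lceil5/s\rceil+1$, $j\ge1$ and $k=j\ell$. There is an admissible problem*

$$\min\big\{\tfrac12\|Ax-a\|^2:\ x=(x_0,\dots,x_k)\ge0,\ x_0=1\big\}$$

*with $\gamma\le\beta$ for which $\operatorname{Lip}(T^k)\ge2^j$. Here $f_3$ imposes $x\ge0$, and $f_2\circ B$ imposes $x_0=1$.*

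**Proof.** Take $Kx=\kappa x_0$ and $H(w)=\kappa w$, so that $w^+=w+\kappa(y_0-1)$. Choose distinct $r_1,\dots,r_k\in(0,1)$. For $M,\delta>0$ let

$$\gamma f_1(x)=\frac12\sum_{i=1}^k(1-r_i)(x_i-\delta x_0-M/\delta)^2 .$$

As $\delta\to0$, the Jacobian of $g$ tends to $\operatorname{diag}(1,r_1,\dots,r_k)$. For small $\delta$ the problem is therefore admissible with $\gamma\le\beta$.

In the variables $\xi_i=\delta x_i-M$, the constraints $x_i\ge0$ read $\xi_i\ge-M$, and $g$ acts by

$$\xi_i\mapsto\xi_i-(1-r_i)(\xi_i-\delta^2x_0),\qquad x_0\mapsto x_0+\sum_i(1-r_i)(\xi_i-\delta^2x_0).$$

This iteration extends continuously to $\delta=0$. There, if $M>\max_i|\xi_i^0|$, we have $\xi_i^l=r_i^l\xi_i^0$ and the constraints on $\xi$ are strictly inactive. In step $l+1$, the map $g$ adds $\sum_i(1-r_i)r_i^l\xi_i^0$ to $x_0$. A Vandermonde matrix is invertible, so these $k$ numbers can be prescribed freely by choosing $\xi^0$, and then $M$.

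In particular, we can prescribe the zeroth coordinate of the predictor input in every step. If it is $-s/2$, the predictor is clipped to zero and the corrector input is $s/2$. If it is 1, the corrector input is also 1. The corresponding Jacobians in $(x_0,w)$ are

$$M_0=\begin{pmatrix}1&-\kappa\\0&1\end{pmatrix},\qquad M_1=\begin{pmatrix}\sigma&-\kappa\sigma\\\kappa&\sigma\end{pmatrix}.$$

Use $\ell-1$ steps of the first kind followed by one of the second, and repeat this $j$ times. The matrix $M_1M_0^{\ell-1}$ has determinant $\sigma\in(0,1)$ and trace $2\sigma-(\ell-1)s<-3$. So it has an eigenvalue of modulus greater than 2.

All inputs of the projections avoid the breakpoints, so the same active sets occur for small $\delta>0$. Thus $T^k$ is affine near the starting point. In the original variables, the $(x_0,w)$ block of its Jacobian tends to $(M_1M_0^{\ell-1})^j$ as $\delta\to0$. This matrix has norm greater than $2^j$. ∎

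## 6 Conclusion

The estimates of [6] compare an iterate of PDFP with a fixed point, and they cannot be strengthened to nonexpansiveness or contraction. For every $s\in(0,1)$, the worst-case Lipschitz constant over all problems with $\gamma<2\beta$ grows at the exact rate $\rho_*$, even under the hypotheses for linear convergence. When $\gamma/\beta$ stays away from 2, all iterates and the limit map share the dimension-free modulus $(\log(1/\varepsilon))^{-1/2}$ on unit balls around fixed points, and this order is sharp.

Two finer questions remain. For a fixed bound on $\gamma/\beta$, we locate the exponential rate only between $\rho_0$ and $\rho_*$. In a fixed dimension $n\ge5$, we locate the modulus only between the powers $-1$ and $-1/2$ of $\log(1/\varepsilon)$.
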